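\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The complexity of smooth convex stochastic optimization\\ with relative gradient noise in small dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimization of a smooth convex function of $n$ variables to accuracy $\varepsilon$. The only available information is a stochastic gradient, drawn afresh at each call, whose variance is at most a constant times the squared norm of the gradient. Such noise vanishes at the solution. One might therefore expect a cutting-plane method with small minibatches to converge linearly, whatever the conditioning. We prove that no method does so when $n\ge2$. For fixed dimension and noise level, the optimal number of oracle calls is $\Theta(\ln^n(1/\varepsilon))$. For a fixed noise level and $\sqrt{\ln(1/\varepsilon)}\le n\le1/\varepsilon$, it is $\exp\Theta\big(\sqrt{\ln(1/\varepsilon)\ln n}\big)$, and a recursive ellipsoid method with minibatching attains this bound. More generally, for small $\varepsilon$ we find the logarithm of the optimal number of iterations up to a constant factor, for every dimension and batch size. In particular, an iteration count polynomial in $n$ and $\ln(1/\varepsilon)$ requires batches of size $\varepsilon^{-\Omega(1)}$.
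\end{abstract}

\noindent\textit{Keywords:} stochastic optimization, ellipsoid method, minibatching, relative noise, strong growth condition, lower bounds.

\paragraph{Introduction}
Many learning problems ask for the minimum of a convex risk $f$ whose gradient can only be sampled. The usual tool is stochastic gradient descent (SGD), which needs a number of steps polynomial in $1/\varepsilon$ or in the condition number. When there are few variables, cutting-plane methods offer an alternative. Gladin and Zaynullina \cite{gz} showed that the ellipsoid method with minibatching needs $O(n^2\ln(1/\varepsilon))$ iterations regardless of conditioning. The price is a batch of order $\varepsilon^{-2}$. Later work reduced the dependence on $n$ for special kinds of noise \cite{marsden}. For additive noise, however, the factor $\varepsilon^{-2}$ in the total number of calls is unavoidable even when $n=1$ \cite{ny}.

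This obstacle disappears if the noise is \emph{relative}, that is, proportional to $\|\nabla f(x)\|$. The model goes back at least to Polyak \cite{polyak}. It underlies adaptive choices of the batch size \cite{byrd}, and in machine learning it is known as the strong growth condition \cite{schmidt}. A recent survey of noisy oracles is \cite{berahas}. Gradient methods tolerate such noise well. Under strong growth, SGD and accelerated SGD keep their noiseless rates up to a constant factor \cite{schmidt,vaswani}. Biased relative errors are treated in \cite{polyak,vasin}. All these rates are still polynomial in $1/\varepsilon$ or in the condition number.

It is natural to ask whether cutting-plane methods also keep their noiseless rate. If they did, the advantage found in \cite{gz} would hold for the total number of oracle calls, and not only for parallel iterations. We show that neither they nor any other method can keep it. We also show that a rate subpolynomial in $1/\varepsilon$ is attainable. To our knowledge, neither fact was known.

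Several ingredients of our methods are classical. The first method uses proximal steps with relative errors \cite{rockafellar}. Its output rule is a variant of an accuracy certificate \cite{nor}. Cutting-plane methods have been nested before, over blocks of variables and in order to save memory \cite{blanchard}; here the nesting is over scales. The second method modifies the multidimensional dichotomy of \cite{gladin}, which extends a planar method of Nesterov, and uses probabilistic bisection \cite{horstein}. The lower bound forces a method to carry out nested binary searches. This idea appears in the planar lower bound for Tarski fixed points \cite{etessami}. Our task is to realize it, to arbitrary depth, with a smooth convex function.

\paragraph{Problem statement and results}
Consider the problem
\begin{equation}\label{problem}
 f_*=\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is convex, $\nabla f$ is $1$-Lipschitz, and some minimizer $x_*$ satisfies $\|x_*\|\le1$. The norm $\|\cdot\|$ is Euclidean. For a Lipschitz constant $L$ and a radius $R$, replace $\varepsilon$ below by $\varepsilon/(LR^2)$. The oracle returns a random vector $g(x,\xi)$ with
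\begin{equation}\label{noise}
 \E_\xi\, g(x,\xi)=\nabla f(x),\qquad
 \E_\xi\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2\|\nabla f(x)\|^2,\qquad 0<\sigma\le1 .
\end{equation}
Every call uses an independent $\xi$, and function values are not available. The latter restriction matters, since exact values alone allow polynomial complexity \cite{lsv}.

In one \emph{iteration}, a method chooses a point and receives a batch of $r$ samples there. A random point $\hat x$ is an $(\varepsilon,\beta)$-solution if $\PP\{f(\hat x)-f_*>\varepsilon\}\le\beta$. Let $N=N(n,\varepsilon,r,\sigma)$ be the least number of iterations in which some randomized method finds an $(\varepsilon,1/4)$-solution for every such function and oracle. For $r=1$ this is the number of oracle calls. Put
\[
 \ell=\ln\frac1\varepsilon,\qquad \lambda=\ln(n\ell),\qquad b=1+\ln\frac r{\sigma^2}.
\]
We assume $\ell\ge3$. The letters $c,C$ denote positive absolute constants that may change from line to line.

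The main result (Theorem~\ref{th:main}) states that, for all $n,r,\sigma$ and all $\varepsilon$ below an absolute constant,
\begin{equation}\label{main}
 \ln N=\Theta\left(\min\left\{n\lambda,\ \Big(1+\frac\ell b\Big)\lambda,\ \sqrt{\ell\lambda},\ \ell\right\}\right)
\end{equation}
with absolute implied constants. For fixed $\sigma$, our bounds give the following picture.
\begin{itemize}
\item If $n$ and $r$ are fixed, then $N=\Theta(\ell^{\,n})$ (Corollary~\ref{cor}). Without noise the answer is $\Theta(\ell)$.
\item If $r=1$ and $\sqrt\ell\le n\le1/\varepsilon$, then $N=\exp\Theta(\sqrt{\ell\ln n})$.
\item If $n$ and $\gamma\in(0,1]$ are fixed and $r=\lceil\varepsilon^{-\gamma}\rceil$, then $N=\ell^{\,\Theta(\min\{n,1/\gamma\})}$ for small $\varepsilon$. Batches of size $\varepsilon^{-o(1)}$ admit no bound polynomial in $n$ and $\ell$.
\end{itemize}
The results are asymptotic, and we have not tried to optimize the constants.

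\paragraph{Proof of convergence}
Our two methods use the oracle only through the following notion.

\begin{definition}
A vector $\tilde g$ is an $\alpha$-gradient of $h$ at $x$ if $\|\tilde g-\nabla h(x)\|\le\alpha\|\nabla h(x)\|$.
\end{definition}

\begin{lemma}\label{batch}
For $\alpha>0$ and $\beta\in(0,1/2)$, an $\alpha$-gradient of $f$ at a given point can be found with probability at least $1-\beta$ in $O\big((1+\sigma^2/(r\alpha^2))\ln\beta^{-1}\big)$ iterations.
\end{lemma}
\begin{proof}
We use the median device of \cite{ny}. By Chebyshev's inequality, the mean over $\lceil90\sigma^2/(r\alpha^2)\rceil$ iterations is an $\alpha/3$-gradient with probability at least $0.9$. Take $O(\ln\beta^{-1})$ such means. With probability at least $1-\beta$, a majority of them are $\alpha/3$-gradients. Among balls centered at one of the means and containing a majority of them, choose the smallest. Its radius is at most $\frac23\alpha\|\nabla f(x)\|$, and it contains an $\alpha/3$-gradient. Return its center.
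\end{proof}

Let $h$ be convex with $L$-Lipschitz gradient, and let $\Lambda>0$. The Moreau envelope of $h$ is
\[
 H(x)=\min_z\Big\{h(z)+\frac1{2\Lambda}\|z-x\|^2\Big\}.
\]
It is convex, has the same minimizers as $h$, and has a $\Lambda^{-1}$-Lipschitz gradient. If $z_*$ attains the minimum, then $\nabla H(x)=\nabla h(z_*)=(x-z_*)/\Lambda$.

We approximate $z_*$ by the ellipsoid method started from a ball $Q$ (by bisection if $n=1$). We need three standard properties \cite{bubeck}. At a center $z_t\in Q$, given a vector $v_t\ne0$, the next ellipsoid retains all points of the current one with $\langle v_t,z-z_t\rangle\le0$. At a center outside $Q$, it retains all those that lie in $Q$. Each step multiplies the volume by at most $e^{-1/(2n)}$.

\begin{algorithm}[h]
\caption{Proximal step from $\alpha$-gradients}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A point $x$, a source $\tilde g$ of $\alpha$-gradients of $h$, numbers $M\ge2$ and $\Lambda=M/L$.
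\STATE $R:=2\Lambda\|\tilde g(x)\|$. If $R=0$, return $x$.
\STATE $Q:=\{z:\|z-x\|\le R\}$, \ $\theta:=\alpha^2/(256M^3)$.
\STATE Make $\lceil2n^2\ln\theta^{-1}\rceil+1$ ellipsoid steps, using $v_t:=\Lambda\tilde g(z_t)+z_t-x$ at centers $z_t\in Q$. Stop early if $v_t=0$.
\STATE $\psi(z):=\max_{t:\,z_t\in Q}\{\langle v_t,z-z_t\rangle+\frac14\|z-z_t\|^2\}$.
\ENSURE $w=\arg\min_{z\in Q}\psi(z)$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that the smoothness constant can be divided by a large factor $M$ while the relative error only doubles.

\begin{lemma}\label{prox}
If $\alpha\le1/(4M)$, Algorithm~\ref{alg} uses $O(n^2\ln\alpha^{-1})$ $\alpha$-gradients and returns $w$ with $\|w-z_*\|\le2\alpha\|x-z_*\|$. Hence $(x-w)/\Lambda$ is a $2\alpha$-gradient of $H$ at $x$.
\end{lemma}
\begin{proof}
Multiplying $h$ by $\Lambda$, we may assume $\Lambda=1$ and $L=M$. Put $G=\|x-z_*\|=\|\nabla h(z_*)\|$. Strong convexity of $h+\frac12\|\cdot-x\|^2$ and smoothness of $h$ give $G\le\|\nabla h(x)\|\le(M+1)G$. Thus $G\le R\le4MG$. In particular $z_*\in Q$, and $\|v_t\|\le\frac98(G+2MR)+R\le4MR$.

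For $s=\|z_t-z_*\|$, strong convexity also gives
\[
 \langle v_t,z_*-z_t\rangle\le-s^2+\alpha(G+Ms)s\le-\tfrac34s^2+\alpha Gs .
\]
Therefore $\psi(z_*)\le\max_s(\alpha Gs-s^2/2)=\alpha^2G^2/2$.

If some $v_t=0$, then $\psi(w)\ge0$. Otherwise the last ellipsoid has smaller volume than the set $w+\theta(Q-w)\subseteq Q$. Some point $w'$ of this set therefore satisfies $\langle v_t,w'-z_t\rangle>0$ at a center $z_t\in Q$. Since $\|w-w'\|\le2\theta R$, in both cases
\[
 \psi(w)\ge-8\theta MR^2\ge-\alpha^2G^2/2.
\]
The function $\psi$ is $\frac12$-strongly convex, so $\frac14\|w-z_*\|^2\le\psi(z_*)-\psi(w)\le\alpha^2G^2$.
\end{proof}

\begin{theorem}\label{th:ell}
For every integer $d$ with $1\le d\le3\ell$,
\[
 N\le(Cn\ell)^{3d}\Big(1+\frac{\sigma^2}{r}\,\varepsilon^{-2/d}\Big).
\]
\end{theorem}
\begin{proof}
Put $M=5\varepsilon^{-1/d}$ and $\alpha_j=2^{j-d}/(2M)$. Let $f_0=f$, and let $f_j$ be the Moreau envelope of $f_{j-1}$ with $\Lambda=M^j$. The gradient of $f_j$ is $M^{-j}$-Lipschitz. By Lemma~\ref{prox}, for $1\le j\le d$ an $\alpha_j$-gradient of $f_j$ can be computed from $q=O(n^2\ell)$ $\alpha_{j-1}$-gradients of $f_{j-1}$.

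Set $x_d=0$. For $j=d,\dots,1$, let $x_{j-1}$ be the output of Algorithm~\ref{alg} for $h=f_{j-1}$ and $x=x_j$. Write $G_j=\|\nabla f_j(x_j)\|$. Since $x_*$ minimizes $f_d$, we have $G_d\le M^{-d}$. Lemma~\ref{prox} gives
\[
 G_{j-1}\le(1+2\alpha_{j-1}M)G_j\le\tfrac32G_j,\qquad
 \|x_{j-1}-x_j\|\le\tfrac54M^jG_j\le\tfrac54\Big(\frac3{2M}\Big)^{d-j}.
\]
Hence $\|x_0-x_*\|\le3$ and $f(x_0)-f_*\le3G_0\le3(3/(2M))^d\le\varepsilon$.

The whole computation uses at most $2q^d$ $\alpha_0$-gradients of $f$. Obtain each of them from Lemma~\ref{batch} with $\beta=1/(8q^d)$. Since $\alpha_0^{-2}=100\cdot4^d\varepsilon^{-2/d}$, the bound follows.
\end{proof}

In very small dimension it is better to recurse over coordinates. The following lemma shows how an approximate minimizer on a hyperplane gives information about one coordinate of the solution.

\begin{lemma}\label{cut}
Let $F$ be convex on $\R^k$ with $L$-Lipschitz gradient and a minimizer $y_*$, where $\|y_*-z\|\le a$. Put
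\[
 \Phi(y)=F(y)+4L(\|y-z\|-2a)_+^2,\qquad X_j=\{y:y_j=z_j\},
\]
and let $P$ delete the $j$th coordinate. Then $\Phi$ is convex with $9L$-Lipschitz gradient, and:
\begin{enumerate}
\item[(i)] $\|\nabla F\|\le3\|\nabla\Phi\|$ everywhere;
\item[(ii)] the restriction of $\Phi$ to $X_j$ has a minimizer within distance $4a$ of $z$;
\item[(iii)] if $y\in X_j$, $\nabla\Phi(y)\ne0$ and $\|P\nabla\Phi(y)\|\le\theta\|\nabla\Phi(y)\|$ with $\theta\le0.1$, then $\operatorname{sign}(\partial_j\Phi(y))\,(y_{*j}-z_j)\le6\theta a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The penalty is $4L$ times the squared distance to a ball, so it is convex with $8L$-Lipschitz gradient. Let $p$ be its gradient at $y$. If $p\ne0$, it points along $y-z$, which makes an angle of at most $30^\circ$ with $y-y_*$. As $\langle\nabla F(y),y-y_*\rangle\ge0$, we get $\|\nabla\Phi(y)\|\ge\frac{\sqrt3}2\|p\|$. This implies (i).

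If $\|y-z\|\ge4a$, then $\|p\|\ge4L\|y-z\|\ge3\|\nabla F(y)\|$, and so
\[
 \Big\langle\nabla\Phi(y),\frac{y-z}{\|y-z\|}\Big\rangle\ge\tfrac12\|\nabla\Phi(y)\|>0 .
\]
This proves (ii). It also shows that the point in (iii) satisfies $\|y-z\|<4a$. Since $y_*$ minimizes $\Phi$,
\[
 0\le\langle\nabla\Phi(y),y-y_*\rangle\le\partial_j\Phi(y)(z_j-y_{*j})+5a\theta\|\nabla\Phi(y)\|.
\]
Now (iii) follows from $|\partial_j\Phi(y)|\ge0.99\|\nabla\Phi(y)\|$.
\end{proof}

\begin{theorem}\label{th:dich}
$N\le(Cn)^{2n}\big(\ell+n\ln(2n)\big)^n$.
\end{theorem}
\begin{proof}
Put $\ell'=\ell+n\ln(2n)$, $\tau=\varepsilon(4\sqrt n)^{-n}$, $E(y)=\|\nabla f(y)\|+\tau$, and
\[
 L_k=9^{n-k},\qquad R_k=(4\sqrt n)^{n-k},\qquad \eta_k=\tfrac12(200\sqrt n)^{k-n},\qquad\alpha=\eta_1/100 .
\]
A \emph{$k$-task} is given by a $k$-dimensional affine subspace $X$ parallel to the coordinate axes, a point $z\in X$, and a function $F$ on $X$. Here $F$ is the sum of $f|_X$ and a known differentiable convex function. It has an $L_k$-Lipschitz gradient and a minimizer $y_*$ with $\|y_*-z\|_\infty\le R_k$. The goal is to find $y\in X$ with $\|\nabla F(y)\|\le\eta_kE(y)$.

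An $\alpha$-gradient of $f$ at $y$ gives estimates of $\nabla F(y)$ and $E(y)$, each with error at most $\alpha E(y)$. To \emph{test} $y$, compute them by Lemma~\ref{batch} with failure probability $\beta$. Accept if the estimated ratio $\|\nabla F\|/E$ is at most $\frac34\eta_k$. Barring failure, an accepted point solves the task, and a rejected point has $\|\nabla F(y)\|>\eta_kE(y)/2$.

\emph{The case $k\ge2$.} We maintain a cube that contains $y_*$, with center $z$ and half-side $\rho$. Initially $\rho=R_k$. In one phase, form $\Phi$ as in Lemma~\ref{cut}, with $a=\sqrt n\rho$. For each $j$, its restriction to $X_j$ defines a $(k-1)$-task. Solve that task, test the resulting point $y$ for $F$, and return $y$ if it is accepted.

If $y$ is rejected, then $\|\nabla\Phi(y)\|>\eta_kE(y)/6$ by (i). So (iii) applies with $\theta=0.03/\sqrt n$, and the estimate used in the test gives the sign of $\partial_j\Phi(y)$. This confines $y_{*j}$ to a subinterval of length $3\rho/2$. At the end of the phase we have a subcube of half-side $3\rho/4$. After $O(\ell')$ phases, $L_k\sqrt n\rho\le\eta_k\tau$, and we return the center.

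\emph{The case $k=1$.} Call $y$ \emph{good} if $|F'(y)|\le\eta_1E(y)/2$. The interval $[z-R_1,z+R_1]$ contains an interval $I\ni y_*$ of good points, of length $\Delta=\eta_1\tau/(2L_1)$. Start with the uniform distribution on the large interval and repeat the following step $m=\lceil50\ln(2R_1/(\Delta\beta))\rceil$ times. At the median, compute an $\alpha$-gradient with failure probability $0.1$. Multiply the density by $3/2$ on the estimated descent side, and by $1/2$ on the other side.

Let $t$ count the steps at which the median is good or the estimate fails. At every other step the mass of $I$ is multiplied by $3/2$. Hence $(3/2)^m3^{-t}\Delta/(2R_1)\le1$, which gives $t\ge0.35m$. Except with probability $e^{-m/50}\le\beta$, at most $m/5$ estimates fail, so at least $0.15m$ medians are good. Test $\lceil7\ln\beta^{-1}\rceil$ medians chosen at random, and return an accepted one. The probability that none of the chosen medians is good is at most $\beta$.

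\emph{The total cost.} Solve the $n$-task with $F=f$ and $z=0$. The output satisfies $\|\nabla f(y)\|\le\tau$ and $\|y-x_*\|\le1+\sqrt n\sum_kR_k\le(4\sqrt n)^n$. Hence $f(y)-f_*\le\varepsilon$.

There are at most $(Cn\ell')^{n-1}$ tasks in the recursion. Taking $\beta=(C'n\ell')^{-2n}$ with a large constant $C'$ makes the total failure probability at most $1/4$. Charge each test of a returned point to the task that returned it. Apart from its subtasks, each task then costs $O\big(\alpha^{-2}(\ell'+\ln^2\beta^{-1})\big)=O(\alpha^{-2}n^2\ell')$ iterations. Finally, $\alpha^{-2}\le(Cn)^n$.
\end{proof}

\paragraph{Proof of the lower bound}
The hard function consists of $d$ nested valleys. The slope along a valley is much smaller than the slope of its walls, so relative noise hides it everywhere except near the floor. The floor bends randomly. As a result, each step of a search along one valley requires a new search across it.

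Fix integers $k,d\ge1$ and put $\nu=kd$. Let $M\ge(C_1\nu)^{16}$, where $C_1$ is a large absolute constant, and put $\tau=1/M$. We first construct the random floors.

\begin{lemma}\label{field}
Let $0\le m<\nu$. There are countably many axis-parallel unit cubes $K\subset\R^m$ and smooth functions $\chi_K$, each vanishing outside $K$, with the following property. If the coefficients $\omega_K$ are independent and uniform on $[-1,1]$, then $S=\sum_K\omega_K\chi_K$ always satisfies
\[
 |S|\le1,\qquad\|\nabla S\|_1\le1,\qquad\|\nabla^2S\|\le1,
\]
and, for every $y$, the random variable $S(y)$ has density at most $C\nu^4$.
\end{lemma}
\begin{proof}
For $m=0$, take a single uniform variable. Otherwise use the $\nu$ tilings obtained by shifting the integer grid by $(s/\nu,\dots,s/\nu)$, $0\le s<\nu$. Choose a smooth $\chi:\R\to[0,1]$ that vanishes outside $(0,1)$, equals $1$ on $[\frac1{2\nu},1-\frac1{2\nu}]$, and has $|\chi'|\le C\nu$ and $|\chi''|\le C\nu^2$. For $K=z+[0,1]^m$, set $\chi_K(y)=c\nu^{-4}\prod_j\chi(y_j-z_j)$.

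At any point, at most one cube of each tiling contributes. This gives the three bounds if $c$ is small. Each coordinate of $y$ is closer than $1/(2\nu)$ to the grid of at most one tiling. Since $m<\nu$, some $K$ has $\chi_K(y)=c\nu^{-4}$. This gives the density bound.
\end{proof}

On $\R^k$, consider the smoothed maximum norm
\[
 \phi(u)=\max_{\|v\|_1\le1}\Big\{\langle v,u\rangle-\frac\tau2\|v\|^2\Big\}.
\]
Its gradient $v$ is the projection of $u/\tau$ onto the unit $\ell_1$-ball. Thus $v_j=\operatorname{sign}(u_j)(|u_j|-t)_+/\tau$ for a threshold $t\ge\max\{0,\|u\|_\infty-\tau\}$. In particular $\langle v,u\rangle\ge0$, and $\|v\|_1=1$ whenever $\|u\|_\infty>\tau$. Call $j$ \emph{active} if $|u_j|>\|u\|_\infty-\tau$. The vector $v$ is supported on the active coordinates. Setting inactive coordinates of $u$ to zero changes neither $v$ nor $\|u\|_\infty$.

Write $y=(y_1,\dots,y_d)$ with $y_i\in\R^k$. Let $S_i=(S_{i1},\dots,S_{ik})$, where all $S_{ij}:\R^{k(d-i)}\to\R$ are independent fields from Lemma~\ref{field}. Define
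\begin{gather*}
 u_i(y)=M^{-2i}y_i-S_i(M^{-2i}y_{>i}),\qquad v_i(y)=\nabla\phi(u_i(y)),\\
 h(y)=\sum_{i=1}^d\Big(M^{6i}\phi(u_i(y))+\tfrac12M^{2i-1}\|y_i\|^2\Big).
\end{gather*}
Finally, set $F(x)=h(y)$, where $y_i=M^{-6i}x_i$. We describe points by their $y$-coordinates. Differentiation gives
\begin{equation}\label{grad}
 \nabla_{x_i}F=M^{-6i}\big(M^{4i}v_i+M^{2i-1}y_i+p_i\big),\qquad\|p_i\|\le\sum_{l<i}M^{4l}\le2M^{4i-4},
\end{equation}
where $p_i$ depends only on $v_l$ and the gradients of $S_l$ for $l<i$.

A point \emph{passes level $i$} if $\|u_l(y)\|_\infty\le\tau$ for all $l\le i$. Every point passes level $0$. We define a truncated gradient $\hat g$ as follows. If the point passes level $d$, then $\hat g=\nabla F$. Otherwise let $i$ be the first level that it fails, and obtain $\hat g$ by deleting the terms with $v_l$ and $p_l$ from \eqref{grad} in all blocks $l>i$. Then $\hat g$ does not depend on $S_{i+1},\dots,S_d$, and it depends on $S_i$ only through $v_i$.

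\begin{lemma}\label{props}
For every realization of the fields, $F$ is strongly convex and its gradient is $M^{2d+2}$-Lipschitz. Its minimizer has norm at most $M^{8d+1}$. At points that do not pass level $d$, we have $\|\nabla F\|\ge M^{-2d-1}$. Everywhere, $\|\nabla F-\hat g\|\le\|\hat g\|/M$.
\end{lemma}
\begin{proof}
For $\|v\|_1\le1$, the function $\langle v,u_i(y)\rangle+\frac12M^{-4i}\|y_{>i}\|^2$ is convex. Taking the maximum that defines $\phi$ shows that $M^{6i}\phi(u_i(y))+\frac12M^{2i}\|y_{>i}\|^2$ is convex. Since $M^{2l-1}-\sum_{i<l}M^{2i}\ge1$ for every $l$, both $h$ and $F$ are strongly convex.

The Jacobian of $u_i$ has norm at most $2\sqrt kM^{-2i}$, and $\nabla\phi$ is $M$-Lipschitz. So the $i$th summand of $h$ has a gradient with Lipschitz constant at most $M^{2i}(4kM+2)$. These constants sum to at most $M^{2d+2}$, and the map $x\mapsto y$ is a contraction.

Suppose that $i$ is the first failed level. Then $\|v_i\|_1=1$, so $1/k\le\|v_i\|^2\le1$. Substitute $y_i=M^{2i}(u_i+S_i)$ in \eqref{grad} and take the inner product with $v_i$. This gives
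\[
 \|\nabla_{x_i}F\|\ge M^{-2i}\Big(\frac1k-\frac1M-\frac2{M^4}\Big)\ge\frac{M^{-2i}}{2k}.
\]
Both $\|\nabla F\|$ and $\|\hat g\|$ are at least this large. The deleted terms have total norm at most $\sum_{l>i}2M^{-2l}\le3M^{-2i-2}$. The last two claims follow. The minimizer must therefore pass level $d$, so it has $\|x_i\|_\infty\le2M^{8i}$ for all $i$.
\end{proof}

\begin{lemma}\label{count}
Let $B=k\ln M/(16\ln(8k))$, and suppose that $T\le M/32$ and $T<B^d$. Consider a deterministic method that evaluates $\hat g$ at $T$ adaptively chosen points. With probability at least $0.9$ over the fields, none of these points passes level $d$.
\end{lemma}
\begin{proof}
Put $D_i(y,z)=\|y_{>i}-z_{>i}\|_\infty$, with $D_d=0$. Put $\rho_0=0$ and $\rho_i=4TM^{2i}$ for $i\ge1$. Scan in order the queries that pass level $i$. Keep a query if its $D_i$-distance from every query kept earlier exceeds $\rho_i$. Let $A_i$ be the set of kept queries. We show that, for each $i\ge1$,
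\begin{equation}\label{step}
 \PP\{|A_i|>|A_{i-1}|/B\}\le2M^{-1/16}.
\end{equation}
This suffices: since $2dM^{-1/16}\le0.1$, with probability at least $0.9$ we get $|A_d|\le TB^{-d}<1$.

Fix $i$, and condition on all fields other than $S_i$. Call the elements of $A_{i-1}$ \emph{anchors}. Queries that do not pass level $i-1$ can be answered without $S_i$. Attach every other query $y$ to the earliest anchor $z$ with $D_{i-1}(y,z)\le\rho_{i-1}$. This anchor is $y$ itself or an earlier query, and
\begin{equation}\label{near}
 D_i(y,z)\le M^{2i},\qquad\|u_i(y)-u_i(z)\|_\infty\le2M^{-2i}\rho_{i-1}\le\tau/4 .
\end{equation}

\emph{A record of the run.} To \emph{open} coordinate $j$ at an anchor $z$ means to reveal the coefficients of $S_{ij}$ whose cubes meet the unit $\ell_\infty$-ball around $M^{-2i}z_{>i}$. This determines $S_{ij}$ and its gradient at all queries attached to $z$. Call $j$ \emph{old} at $z$ if it was opened at an earlier anchor within $D_i$-distance $2M^{2i}$, and \emph{new} otherwise. If $j$ is new, no coefficient that affects $u_{ij}(z)$ has yet been revealed.

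When an anchor $z$ appears, open all its old coordinates, and put
\[
 J=\{j:|u_{ij}(z)|\ge\|u_i(z)\|_\infty-2\tau\}.
\]
Then extend the record in one of two ways.
\begin{enumerate}
\item[(a)] If $J=\{j\}$ and $|u_{ij}(z)|>2\tau$, write one symbol giving $j$ and the sign of $u_{ij}(z)$.
\item[(b)] Otherwise write the list of new coordinates in $J$, followed by an end mark, and open these coordinates.
\end{enumerate}

The record and the revealed coefficients determine all answers, in order. Indeed, by \eqref{near}, $J$ contains the active coordinates of $u_i(y)$ for every $y$ attached to $z$. In case (a), such a query fails level $i$, and $v_i(y)$ is the recorded signed coordinate vector. In case (b), all of $J$ has been opened, so $\|u_i(y)\|_\infty$ and $v_i(y)$ can be computed from the opened coordinates. If $y$ passes level $i$, then $\|u_i(z)\|_\infty\le2\tau$. We are then in case (b) with all $k$ coordinates opened, so the gradients of $S_i$ are known as well.

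\emph{The probability of a record.} A record with $m$ anchors and $s$ openings of new coordinates is a word of length $m+s$, over an alphabet of at most $4k$ symbols. Fix such a word. Simulate the method as if this word were the record, revealing coefficients as described, and stop if the word does not supply what is needed. If the word is the true record, this simulation is the true run.

Consider an anchor at which the word lists $s'\ge1$ new coordinates. Given everything revealed so far in the simulation, the corresponding values $u_{ij}(z)$ are independent, with densities at most $C\nu^4$. The word can be correct only if a coincidence occurs. For $s'\ge2$, their absolute values must all lie within $2\tau$ of the first one. For $s'=1$, the absolute value must lie within $2\tau$ of zero or of the absolute value of an old coordinate. Since $Ck\nu^4\tau\le M^{-1/2}$, in either case the conditional probability is at most
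\[
 (M^{-1/2})^{\max\{1,\,s'-1\}}\le M^{-s'/4}.
\]
So the fixed word is the true record with probability at most $M^{-s/4}$.

Now let $m\ge1$ and $s>km/B$. Then $M^{-s/16}\le(8k)^{-m}$. Also $4k\le M^{1/8}$. The probability that the record has these parameters is therefore at most
\[
 (4k)^{m+s}M^{-s/4}\le2^{-m}M^{-s/16}.
\]
Summing over $m,s\ge1$, we find that $s\le k|A_{i-1}|/B$ except with probability $2M^{-1/16}$.

\emph{Counting the openings.} Let $y\in A_i$. All $k$ coordinates are opened at its anchor. For each coordinate, move from an old opening to an earlier opening that made it old, until a new opening is reached. There are fewer than $T$ moves, so this new opening lies within $D_i$-distance $2TM^{2i}=\rho_i/2$ of $y$. Distinct elements of $A_i$ are more than $\rho_i$ apart, so they lead to distinct new openings. Hence $k|A_i|\le s$, which proves \eqref{step}.
\end{proof}

\begin{theorem}\label{th:low}
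There is an absolute constant $C_0\ge1$ with the following property. If $k,d\ge1$ are integers with $kd\le n$ and $\ell\ge C_0\big(d^2\ln(k\ell)+(d-1)b\big)$, then
\[
 N+1\ge\left(\frac{k\ell}{528\,d\ln(8k)}\right)^d .
\]
The bound holds even if every sample is guaranteed to be a $\sigma$-gradient.
\end{theorem}
\begin{proof}
Take $M=\varepsilon^{-1/(33d)}$, so that the right-hand side equals $B^d$. Suppose that a method succeeds in $T-1$ iterations, where $T<B^d\le(k\ell)^d$. For large $C_0$, the hypothesis gives $M\ge(C_1\nu)^{16}$ and $M\ge32T$. If $d\ge2$, it also gives $M\ge30\nu rT/\sigma$.

Put $L=M^{2d+2}$, $R=M^{8d+1}$ and $f(x)=F(Rx)/(LR^2)$. We regard $f$ as a function on $\R^n$ that depends only on the first $\nu$ coordinates. By Lemma~\ref{props}, it is admissible in \eqref{problem}. If $Rx$ does not pass level $d$, then
\[
 f(x)-f_*\ge\tfrac12\|\nabla f(x)\|^2\ge\tfrac12M^{-24d-8}>\varepsilon .
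\]

Relative noise is invariant under this rescaling, so we describe the oracle for $F$. It returns a uniform point of the ball in $\R^\nu$ with center $\nabla F$ and radius $\sigma\|\nabla F\|$. This satisfies \eqref{noise}, and every sample is a $\sigma$-gradient.

Compare it with the oracle that uses $\hat g$ in place of $\nabla F$. For $d=1$ the two coincide. For $d\ge2$, Lemma~\ref{props} shows that the two balls contain a common ball of radius $(\sigma-2/M)\|\hat g\|$, and that both radii are at most $(\sigma+1/M)\|\hat g\|$. The total variation distance per sample is thus at most $3\nu/(\sigma M)$. Over the whole run it is at most $0.1$.

A method that knows $\hat g$ can generate samples of the second oracle by itself. Count the output as one more query. We obtain a method that evaluates $\hat g$ at $T$ points and passes level $d$ with probability at least $0.65$. Fixing its internal randomness contradicts Lemma~\ref{count}.
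\end{proof}

\begin{corollary}\label{cor}
For fixed $n,r,\sigma$, we have $N=\Theta(\ln^n(1/\varepsilon))$ as $\varepsilon\to0$. The same holds for an oracle that returns arbitrary, possibly biased, $\alpha$-gradients with fixed $0<\alpha\le(200\sqrt n)^{-n}$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{th:dich}, and Theorem~\ref{th:low} with $k=1$ and $d=n$. For the second claim, the method of Theorem~\ref{th:dich} needs only $(\eta_1/100)$-gradients, and the hard oracle with $\sigma=\alpha$ returns $\alpha$-gradients.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $\varepsilon_0>0$ such that \eqref{main} holds, with absolute implied constants, for all integers $n,r\ge1$, all $\sigma\in(0,1]$ and all $\varepsilon\in(0,\varepsilon_0]$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Smoothness and convexity give $\langle\nabla f(x),x-x_*\rangle\ge f(x)-f_*+\frac12\|\nabla f(x)\|^2$. With \eqref{noise}, this shows that the SGD step $x^+=x-\frac12g(x,\xi)$ satisfies
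\[
 \E\|x^+-x_*\|^2\le\|x-x_*\|^2-(f(x)-f_*).
\]
Averaging the iterates and applying Markov's inequality gives $N\le\lceil4/\varepsilon\rceil$, so $\ln N=O(\ell)$.

Theorem~\ref{th:dich} gives $\ln N=O(n\lambda)$. Theorem~\ref{th:ell} with $d=\lceil2\ell/b\rceil$ gives $\ln N=O((1+\ell/b)\lambda)$. If $\lambda\le\ell$, the same theorem with $d=\lceil\sqrt{\ell/\lambda}\rceil$ gives $\ln N=O(\sqrt{\ell\lambda})$. If $\lambda>\ell$, this last bound follows from the one for SGD.

\emph{Lower bound.} Suppose first that $\lambda\le\ell/(2C_0)$. Let $d\ge1$ be the largest integer with
\[
 d\le n,\qquad d^2\lambda\le\frac\ell{2C_0},\qquad(d-1)b\le\frac\ell{2C_0},
\]
and let $k=\lfloor n/d\rfloor$. Then Theorem~\ref{th:low} applies, and $d\ge c\min\{n,\sqrt{\ell/\lambda},1+\ell/b\}$. Since $d\le\sqrt\ell$,
\[
 \frac{k\ell}{528\,d\ln(8k)}\ge c\sqrt{k\ell}\ge c(n\ell)^{1/4}.
\]
For small $\varepsilon_0$ this gives $\ln N\ge d\lambda/6$, as required.

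If $\lambda>\ell/(2C_0)$, apply Theorem~\ref{th:low} with $d=1$ and $k=\lfloor e^{\ell/(2C_0)}/\ell\rfloor\le n$. It gives $\ln N\ge c\ell$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berahas et al., 2026]{berahas}
\textit{Berahas A.\,S., Cao L., Scheinberg K.} Stochastic and noisy oracles in smooth continuous optimization // arXiv:2610.41086. 2026.

\bibitem[Blanchard et al., 2023]{blanchard}
\textit{Blanchard M., Zhang J., Jaillet P.} Memory-constrained algorithms for convex optimization via recursive cutting-planes // arXiv:2306.10096. 2023.

\bibitem[Bubeck, 2015]{bubeck}
\textit{Bubeck S.} Convex optimization: algorithms and complexity // Foundations and Trends in Machine Learning. 2015. V.~8.

\bibitem[Byrd et al., 2012]{byrd}
\textit{Byrd R.\,H., Chin G.\,M., Nocedal J., Wu Y.} Sample size selection in optimization methods for machine learning // Mathematical Programming. 2012. V.~134.

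\bibitem[Etessami et al., 2020]{etessami}
\textit{Etessami K., Papadimitriou C., Rubinstein A., Yannakakis M.} Tarski's theorem, supermodular games, and the complexity of equilibria // ITCS. 2020.

\bibitem[Gladin et al., 2020]{gladin}
\textit{Gladin E., Kuruzov I., Stonyakin F., Pasechnyuk D., Alkousa M., Gasnikov A.} Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables // arXiv:2010.02280. 2020.

\bibitem[Gladin, Zaynullina, 2020]{gz}
\textit{Gladin E.\,L., Zaynullina K.\,E.} Ellipsoid method for convex stochastic optimization in small dimension // arXiv:2011.04462. 2020.

\bibitem[Horstein, 1963]{horstein}
\textit{Horstein M.} Sequential transmission using noiseless feedback // IEEE Transactions on Information Theory. 1963. V.~9.

\bibitem[Lee et al., 2018]{lsv}
\textit{Lee Y.\,T., Sidford A., Vempala S.} Efficient convex optimization with membership oracles // COLT. 2018.

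\bibitem[Marsden et al., 2025]{marsden}
\textit{Marsden A., O'Carroll L., Sidford A., Zhang C.} Isotropic noise in stochastic and quantum convex optimization // arXiv:2510.20745. 2025.

\bibitem[Nemirovski et al., 2010]{nor}
\textit{Nemirovski A., Onn S., Rothblum U.} Accuracy certificates for computational problems with convex structure // Mathematics of Operations Research. 2010. V.~35.

\bibitem[Nemirovski, Yudin, 1983]{ny}
\textit{Nemirovski A.\,S., Yudin D.\,B.} Problem complexity and method efficiency in optimization. Wiley, 1983.

\bibitem[Polyak, 1987]{polyak}
\textit{Polyak B.\,T.} Introduction to optimization. Optimization Software, 1987.

\bibitem[Rockafellar, 1976]{rockafellar}
\textit{Rockafellar R.\,T.} Monotone operators and the proximal point algorithm // SIAM Journal on Control and Optimization. 1976. V.~14.

\bibitem[Schmidt, Le Roux, 2013]{schmidt}
\textit{Schmidt M., Le Roux N.} Fast convergence of stochastic gradient descent under a strong growth condition // arXiv:1308.6370. 2013.

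\bibitem[Vasin et al., 2023]{vasin}
\textit{Vasin A., Gasnikov A., Dvurechensky P., Spokoiny V.} Accelerated gradient methods with absolute and relative noise in the gradient // Optimization Methods and Software. 2023. V.~38.

\bibitem[Vaswani et al., 2019]{vaswani}
\textit{Vaswani S., Bach F., Schmidt M.} Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron // AISTATS. 2019.

\end{thebibliography}
\end{document}
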